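# A Leave-One-Indicator-Out Check for Generic Recovery of the Measurement Model in Structural Equation Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized likelihood (PL) and other specification searches in structural equation modeling often run over unidentified model families. A sparse, well-fitting and locally identified solution can then be wrong. This article proposes a check on the final solution that involves only matrix ranks. An oblique factor model with uncorrelated errors passes if it is locally identified with and without any single indicator. For almost all values of the true loadings and error covariances, a passing solution that reproduces the population covariance matrix is proved to have the true measurement model, provided that it has at least as many factors as the population. The true model need not be sparse, identified or equipped with pure indicators. Under the corresponding restriction on the number of factors, a version of the check that deletes $r$ indicators gives two quantitative results. A rival to a generic, locally identified, passing solution needs at least $r$ more parameters. For randomly drawn true parameters, a materially wrong solution passes and fits within $\varepsilon$ with probability $O(\varepsilon^r)$, subject to boundedness and conditioning assumptions. With such assumptions, the check also recognizes PL local maximizers that have the true zero pattern.

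**Key words:** structural equation modeling, penalized likelihood, equivalent models, global identification, specification search, oracle property.

## 1. Introduction

Many applications of structural equation modeling (SEM) end with a model different from the one first specified. Cross-loadings and error covariances are added until the fit is acceptable, and the final estimates are then interpreted. Such searches often miss the population model (MacCallum, 1986), and different models can imply the same covariance matrix (MacCallum, Wegener, Uchino, & Fabrigar, 1993). The analyst therefore needs to know whether the model found is the one that generated the data.

Huang, Chen, and Weng (2017) made the search systematic through penalized likelihood (PL). Assuming that the sparsest parameter is unique, they showed that some local maximizer of the PL criterion has the oracle property, and they noted the difficulty of choosing that maximizer. Their global theorem requires identification on the entire parameter space, which fails when all cross-loadings are explored. For unidentified cases they suggested examining the Jacobian of the selected model. This is not enough. As Sect. 6 shows, their first empirical solution has a full-rank Jacobian but ties exactly, in fit, sparsity and PL criterion, with two other solutions. One factor correlation is .07, .39 or .75, depending on which is reported.

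The present study shows that the question can be answered by examining the Jacobian again after deleting each indicator in turn. Suppose that a solution reproduces the population covariance matrix, has at least as many factors as the population, and passes this *deletion check*. Then, outside a null set of true parameter values, its loadings, factor covariances and error covariances are the true ones. The rank conditions concern only the solution in hand, and it does not matter how that solution was obtained. Deleting $r$ indicators at a time quantifies the strength of the evidence.

Several lines of work are related. The view that an overdetermined simple structure is unlikely to be accidental is due to Thurstone (1947). Reiersøl (1950) used row deletion to study the uniqueness of a simple-structure rotation, and Anderson and Rubin (1956) used it to identify uncorrelated error variances. Bekker and ten Berge (1997) established generic global identification for the unrestricted factor model below the Ledermann bound. Sturma, Kranzlmüller, Portakal, and Drton (2025) gave graphical criteria for a known loading pattern with orthogonal factors and uncorrelated errors. They left correlated factors and identification of the pattern for future work.

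Results on recovering an unknown pattern commonly use pure indicators (Silva, Scheines, Glymour, & Spirtes, 2006; Cui, Chen, Ouyang, & Xu, 2026). Others concern global optimizers and recover an equivalence class (Ng et al., 2024; Asiaee, Pal, O'Quinn, & Long, 2026).

The closest mathematical precedent comes from rigidity theory. Jackson, Jordán, and Tanigawa (2016), following Tanigawa (2015), proved that a generic low-rank semidefinite matrix is uniquely completable if it remains locally so after any one index is deleted. The idea of passing from local to global uniqueness by deletion is taken from them. Their theorem corresponds to unrestricted loadings and a known set of error covariances. Here both patterns are unknown, competing models may differ in size, and the solution being checked need not be generic. The proofs also compare tangent spaces at two representations of one point, a device familiar from tensor identifiability (e.g., Chiantini & Ottaviani, 2012).

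Section 2 defines the check, and Sect. 3 gives its population properties. Practical matters and sharpness are discussed in Sect. 4. Section 5 treats approximate fit and sampling error, Sect. 6 revisits two published analyses, and Sect. 7 concludes. Proofs are in the appendices.

## 2. A Deletion Check for SEM

Consider $P$ indicators that follow

$$Y=\nu+\Lambda\eta+\epsilon,\qquad \eta=\alpha+\mathrm B\eta+\zeta .$$

The vectors $\epsilon$ and $\zeta$ are uncorrelated, with positive definite covariance matrices $\Psi$ and $\Phi$. The matrix $I-\mathrm B$ is invertible, and the mean of $Y$ is unrestricted. A *model* specifies the number of latent variables and the free entries of $\Lambda$, $\mathrm B$, $\Phi$ and $\Psi$. The diagonals of $\Phi$ and $\Psi$ are always free, and entries that are not free are zero. The free entries form the vector $\theta$. A *solution* is a parameter value regarded as a point of the model defined by its nonzero entries.

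Latent variables with at least one free loading are called *factors*. From now on, $M\ge1$ is their number, $\Lambda$ is their $P\times M$ loading matrix, and $\Xi$ is their positive definite covariance matrix. Thus

$$\Sigma(\theta)=\Lambda\Xi\Lambda^{\mathrm T}+\Psi. \tag{1}$$

Rescaling a latent variable changes neither $\Sigma$ nor the zero pattern, so scales are left unfixed. The *size* $k$ of a model is the number of free entries minus the number of latent variables, which is the usual parameter count. Let $J=J(\theta)$ be the Jacobian of $\Sigma$, and let $T(\theta)$ be its range, viewed as a space of symmetric matrices. Rescalings give independent null directions, so $\operatorname{rank}J\le k$. We call $\theta$ *locally identified* when equality holds.

Let $\theta^\circ$ be a second parameter value, with its quantities marked by a circle. It has *the same measurement model* as $\theta$ if $M^\circ=M$ and

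$$\Lambda=\Lambda^\circ H^{\mathrm T},\qquad \Xi^\circ=H^{\mathrm T}\Xi H,\qquad \Psi^\circ=\Psi, \tag{2}$$

where $H$ has exactly one nonzero entry in each row and column. Such an $H$ only reorders and rescales the factors.

Let $\mathcal S_m$ be the set of indicators with a free loading on factor $m$. Let $\mathcal N_p$ consist of $p$ and all $q$ for which $\psi_{pq}$ is free. For a set $R$ of indicators, $J_{-R}$ consists of the rows of $J$ for the variances and covariances that do not involve $R$. The matrix $J^R$ consists of the columns of $J$ for the loadings, error variances and error covariances that do involve $R$.

For an integer $r\ge1$, $\theta$ *passes the check of order $r$* if the following conditions hold at $\theta$.

**Condition A.** For every set $R$ of at most $r$ indicators, $\operatorname{rank}J=\operatorname{rank}J_{-R}+\operatorname{rank}J^R$.

**Condition B.** For all $p$ and $q$, $\Lambda$ has rank $M$ after deletion of the rows in $\mathcal N_p\cup\mathcal N_q$ and of any $r-1$ or fewer further rows.

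**Condition C.** For every $m$, $\Lambda$ has rank $M-1$ after deletion of the rows in $\mathcal S_m$ and of any $r-1$ or fewer further rows.

Condition A says that deleting indicators loses, to first order, only the information about their own parameters. It holds whenever the model for the remaining indicators is locally identified. Condition B keeps the factors distinct from clusters of correlated errors. For $r=1$, Condition C is the classical rank condition for an oblique rotation.

## 3. Population Properties of the Check

All the main results rest on one deterministic statement. Let $\theta^\circ$ be a solution with $\Sigma(\theta^\circ)=\Sigma(\theta)$. Take the derivatives of $\Sigma$ at $\theta^\circ$ with respect to the nonzero entries of $\Lambda^\circ$ and $\Psi^\circ$, and let $d$ be the dimension of their span modulo $T(\theta)$. Thus $d$ counts the independent changes in the measurement part of $\theta^\circ$ that the model of $\theta$ cannot follow.

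A factor of $\theta^\circ$ is called *minor*, relative to $\theta$ and $r$, if fewer than $r$ of its indicators lie outside some set $\mathcal N_x$. When the model of $\theta$ has uncorrelated errors, this means that the factor has at most $r$ indicators.

**Theorem 1.** (Transversality) *Suppose that $\theta$ satisfies Conditions A and B of order $r$, that $\Sigma(\theta^\circ)=\Sigma(\theta)$, and that $d<r$. Then:*

*(a) $M^\circ\ge M$.*

*(b) If $M^\circ=M$, Eq. (2) holds for some invertible $H$. Under Condition C, the measurement models are the same.*

*(c) If $M^\circ>M$, Condition C holds, and $\theta^\circ$ has no minor factor, then two columns of $\Lambda^\circ\Xi^\circ$ are linearly dependent and $k^\circ-\operatorname{rank}J(\theta^\circ)>r-d$.*

The theorem can be applied in two directions. In the first, $\theta$ is the fitted parameter and $\theta^\circ$ is the truth. "Almost every" refers to Lebesgue measure on the free entries.

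**Theorem 2.** (Certification) *Fix a positive definite covariance matrix $\Xi^*$ of $M^*$ factors and arbitrary patterns for $\Lambda^*$ and $\Psi^*$. For almost every $(\Lambda^*,\Psi^*)$, the following holds simultaneously for all models. Suppose that $\theta$ passes the check of order one and that*

$$\Sigma(\theta)=\Sigma^*:=\Lambda^*\Xi^*\Lambda^{*\mathrm T}+\Psi^* .$$

*Then $M\le M^*$. If $M^*\le M$, or if no true factor is minor, then $\theta$ has the true measurement model.*

The population model may be dense or unidentified. Since $\Xi^*$ is arbitrary, no structural model is assumed for the true factors. If only Conditions A and B hold and $M=M^*$, the proof still gives Eq. (2) with an invertible $H$, so that the solution is correct up to rotation.

Some exceptions are unavoidable. Any rotation of a passing solution could be the truth, although the theorem shows that this requires a coincidence among the true loadings. Likewise, an error covariance can always be produced by an additional factor with two indicators.

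In the second direction, the truth passes the check and $\theta^\circ$ is a rival.

**Theorem 3.** (Parsimony gap) *For almost every $\theta^*$ in a model of size $k$ with $M$ factors, the following holds. Suppose that $\theta^*$ is locally identified and passes the check of order $r$. Let $\theta^\circ$ be a solution with $\Sigma(\theta^\circ)=\Sigma(\theta^*)$ that has at most $M$ factors or has no minor factor. Then either $\theta^\circ$ has the same measurement model as $\theta^*$, or*

$$k^\circ\ge k+r .$$

The rival may trade loadings, error covariances and structural parameters in any way, and its structural model may contain cycles. For $r=1$, Theorem 3 verifies the measurement part of the unique-sparsest-parameter assumption of Huang et al. (2017). For larger $r$, a search can overshoot the true size by $r-1$ parameters without reaching a different measurement model.

**Corollary 1.** (Global identification) *Suppose that almost every parameter of a model is locally identified and satisfies Conditions A and B of order one. Suppose also that either Condition C of order one holds almost everywhere or the model is an orthogonal factor model. Then, for almost every $\theta^*$, all parameters of the model that imply $\Sigma(\theta^*)$ have the same measurement model.*

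## 4. Practical Considerations in Implementing the Check

The first consideration is computation. The check of order one requires $O(P)$ ranks of submatrices of $J$ and $O(P^2+M)$ ranks of submatrices of $\Lambda$. Each rank is constant outside a null set, so a planned model can be examined at a random parameter value.

It suffices to pass the check with $\Xi$ unrestricted. Structural restrictions can only shrink $T(\theta)$, and they leave $J^R$ unchanged, so they preserve Condition A in its equivalent form (A1) of Appendix A.

A further simplification applies to *ordinary factor models*, meaning those with $M\ge2$, no other latent variables, $\mathrm B=0$, unrestricted $\Xi$ and diagonal $\Psi$.

**Proposition 1.** *In an ordinary factor model, $\theta$ passes the check of order $r$ if it is locally identified and remains so whenever at most $r$ indicators are deleted.*

The second consideration is how much the check demands. For a nonempty set $\mathcal J$ of factors, let $\mathcal S(\mathcal J)=\bigcup_{j\in\mathcal J}\mathcal S_j$, and define

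$$a=\min_{\mathcal J}\{|\mathcal S(\mathcal J)|-2|\mathcal J|-1\},\qquad g=\min_{m}\ \min_{\mathcal J\not\ni m}\{|\mathcal S(\mathcal J)\setminus\mathcal S_m|-|\mathcal J|\}.$$

The inequality $a\ge0$ is the counting form of the Anderson–Rubin condition (Hosszejni & Frühwirth-Schnatter, 2022). The inequality $g\ge1$ is a counting form of Reiersøl's rotation condition.

**Proposition 2.** *In an ordinary factor model, the following statements hold for almost every $\theta$.*

*(a) If $\min(a,g)\ge r\ge1$, then $\theta$ is locally identified and passes the check of order $r$.*

*(b) If $a\ge g\ge0$, the smallest $M$-factor solution with the same covariance matrix and a different measurement model has size exactly $k+g$.*

Hence the bound in Theorem 3 is attained. Among ordinary factor models with $a\ge1$ and $g\ge0$, passing the check of order one is generically necessary and sufficient for the absence of an equally sparse $M$-factor rival. Pure indicators are not needed. For example, take three factors and nine indicators, with three indicators loading on each pair of factors. Then $a=2$ and $g=1$.

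The third consideration is whether a more familiar check would do. One might require that the model stay locally identified when any one loading or error covariance is freed, so that all the usual modification indices exist. This does not suffice.

**Proposition 3.** *There is an ordinary factor model with six indicators and three factors that has both of the following properties on a nonempty open set of parameters. It is locally identified and remains so when any one further loading or error covariance is freed. Its covariance matrix is reproduced by an ordinary three-factor solution of the same size with a different measurement model.*

The example is a sparse counterpart of the double solutions of Wilson and Worcester (1939).

## 5. Asymptotic Properties of the Check

In applications, fit is approximate and ranks are judged numerically. Fix the number of latent variables and the number $M$ of factors used in the search. Fix also a compact set $\mathcal K$ of admissible values of $(\Lambda,\mathrm B,\Phi,\Psi)$ and a constant $\kappa>0$.

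Let $\mathcal A_r$ be the set of parameters in $\mathcal K$, each taken with its model, that are locally identified and pass the check of order $r$ with *margin* $\kappa$. The margin means that every nonzero singular value of the matrices in Conditions A–C is at least $\kappa$.

Let $\Delta(\theta,\theta^*)$ be the Euclidean distance between the triples $(\Lambda,\Xi,\Psi)$, after standardizing the factors and minimizing over their order and signs. Put $\Delta=1$ if the numbers of factors differ.

**Theorem 4.** (Probability of false certification) *Fix $\Xi^*$ and the true patterns, with $M^*\le M$. Let the free entries of $(\Lambda^*,\Psi^*)$ have a bounded density with compact support in the parameter space. For every $\Delta_0>0$ there is a constant $C$ such that, for all $\varepsilon>0$,*

$$\mathbb P\big(\text{some }\theta\in\mathcal A_r\text{ has }\|\Sigma(\theta)-\Sigma^*\|\le\varepsilon\text{ and }\Delta(\theta,\theta^*)\ge\Delta_0\big)\le C\varepsilon^r .$$

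The event covers every model that the search could have tried. Theorem 4 thus gives a quantitative form to Thurstone's argument: each further indicator that can be spared contributes a factor $\varepsilon$ to the bound.

Next, let $S$ be the covariance matrix of a random sample of size $N$ from a distribution with covariance matrix $\Sigma^*$ and finite fourth moments. Choose $\varepsilon_N\to0$ with $\sqrt N\varepsilon_N\to\infty$. An estimate $\hat\theta$ is *accepted* if $\hat\theta\in\mathcal A_1$ and $\|\Sigma(\hat\theta)-S\|\le\varepsilon_N$.

The PL criterion is

$$-\tfrac12\log|\Sigma(\theta)|-\tfrac12\operatorname{tr}\{\Sigma(\theta)^{-1}S\}-\sum_q c_q\,\rho(|\theta_q|,\gamma), \tag{3}$$

where $c_q\in\{0,1\}$, variances are unpenalized, and one nonzero loading per factor is fixed to set its scale. The penalty is SCAD or MCP with a fixed shape parameter $\delta$, as in Huang et al. (2017). Its derivative is at least $\gamma-t/\delta$ for $0<t\le\gamma$ and is zero for $t>\delta\gamma$. The model attached to a PL estimate contains the scaling loadings, the unpenalized parameters and the nonzero penalized parameters.

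**Theorem 5.** (Recognition of oracle estimates) *Suppose that $M^*\le M$ and that $(\Lambda^*,\Psi^*)$ is outside the null set of Theorem 2. There is a constant $C$ for which the following statements hold with probability tending to one.*

*(a) Every accepted estimate, however obtained, satisfies $\Delta(\hat\theta,\theta^*)\le C\varepsilon_N$.*

*(b) Suppose that $\gamma\to0$ and $\gamma/\varepsilon_N\to\infty$. At every accepted local maximizer of (3), after matching the factors, a penalized loading or error covariance is zero exactly when its true value is zero.*

*(c) Suppose in addition that $\Xi$ is directly parameterized, unrestricted and unpenalized, and that the unpenalized loadings and error covariances are truly nonzero. Then every accepted local maximizer is the oracle estimator, that is, the consistent root of the likelihood equations under the true patterns of $\Lambda$ and $\Psi$.*

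Acceptance is attainable. Suppose that the true model belongs to the searched family and that $\theta^*$ is interior to $\mathcal K$. Suppose also that $\theta^*$ satisfies Conditions B and C of order one and is locally identified with and without any single indicator. All the ranks in the check are then maximal, and hence constant near $\theta^*$. For small $\kappa$, the root-$N$ consistent likelihood estimator in the true model is therefore accepted with probability tending to one.

## 6. Real Data Illustrations

### 6.1. Illustration 1: Nine Psychological Tests

Huang et al. (2017, Table 2) analyzed nine tests with visual, verbal and speed factors, using SCAD with $(\gamma,\delta)=(0.1,2.5)$. In their solution, only tests 7, 8 and 9 load on speed, with loadings $(0.85,0.73,0.50)$. Tests 7 and 9 also load on the visual factor. The visual and speed factors have variances 0.63 and 0.99 and covariance 0.31.

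The solution fails Condition A at test 8. Once that test is deleted, any multiple $t$ of the speed column can be added to the visual column without changing the pattern. Replacing $\eta_{\rm speed}$ by $\eta_{\rm speed}-t\eta_{\rm visual}$ then restores $\Sigma$. Choosing $t$ to cancel either cross-loading gives Table 1, which is computed from the rounded published estimates.

**Table 1.** Three solutions with the same value of the PL criterion.

| $t$ | Visual loadings of tests 7, 8, 9 | Visual–speed correlation |
|---|---|---|
| 0 (published) | −0.35, 0, 0.41 | .39 |
| 0.41 | 0, 0.30, 0.62 | .07 |
| −0.82 | −1.05, −0.60, 0 | .75 |

The three solutions have the same implied covariance matrix, size and scaling loadings. Every nonzero loading in the table exceeds $\delta\gamma=0.25$ in absolute value, so their penalties also agree. The check detects this ambiguity and names the test on which the published correlation depends.

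### 6.2. Illustration 2: Mindfulness and Affect

The second analysis of Huang et al. (2017) has seven factors, each with three pure indicators, and uncorrelated errors. Suppose that all 21 loadings are nonzero and that each factor correlates with some other factor. By the two-indicator rule (Bollen, 1989), the model with unrestricted $\Xi$ remains locally identified after any one deletion. The solution then passes the check by Proposition 1, whichever structural paths are selected. If the model fits the population exactly, Theorem 2 generically excludes every alternative measurement model whose factors each have at least two indicators.

## 7. Conclusion and Future Direction

Local identification compares a solution with nearby points of its own model. Examined after the deletion of each indicator, and combined with two rank conditions on the loadings, it also permits a comparison with other models. For almost all populations with no more factors than were fitted, an exactly fitting solution that passes the check has the true measurement model.

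The results have limits. First, they concern $\Lambda$, $\Xi$ and $\Psi$, and they do not choose among structural models that imply the same $\Xi$. Second, exact equalities among true loadings may place a population in the excluded null set, and direct effects among indicators are outside the model class. Third, necessity of the check was proved only for the class covered by Proposition 2. Finally, $P$ is fixed, the constants in Sect. 5 are not explicit, and no simulation was conducted. The choice of $\kappa$ and $\varepsilon_N$ in finite samples remains to be studied.

## Appendix A: Proof of Theorem 1

Write $e_p$ for a coordinate vector, $c(x)$ for the $x$th entry of a vector $c$, and $\lambda_p$ for the transposed $p$th row of $\Lambda$. Define

$$[p,c]=e_pc^{\mathrm T}+ce_p^{\mathrm T},\qquad K_p=\operatorname{span}\big(\{\Lambda\Xi e_m:p\in\mathcal S_m\}\cup\{e_q:q\in\mathcal N_p\}\big),$$

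and define $K_p^\circ$ likewise from $\theta^\circ$. The map $c\mapsto[p,c]$ is injective. Differentiating Eq. (1) shows that $J^R$ has range $\sum_{p\in R}[p,K_p]$.

The matrices in $T=T(\theta)$ that vanish outside the rows and columns in $R$ form a space of dimension $\operatorname{rank}J-\operatorname{rank}J_{-R}$, which contains the range of $J^R$. Condition A is therefore equivalent to the following statement.

**(A1)** If $|R|\le r$, every matrix in $T$ that vanishes outside the rows and columns in $R$ lies in $\sum_{p\in R}[p,K_p]$.

Condition B will be used in the following form.

**(A2)** If $\Lambda\Xi h$ vanishes outside $\mathcal N_p\cup\mathcal N_q$ and at most $r-1$ further indicators, then $h=0$.

*Step 1: Setting aside a few indicators.* Let $Q_p$ be the image of $[p,K_p^\circ]$ in the quotient of the symmetric matrices by $T$. The sum of these spaces has dimension $d$. Choose an inclusion-minimal set $R$ such that the $Q_w$ with $w\in R$ span that sum, and let $I$ be its complement. By minimality, each of these spaces adds at least one dimension to the sum of the others. Hence

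$$|R|\le d\le r-1,\qquad \dim Q_w+|R|-1\le d\quad(w\in R). \tag{A3}$$

Let $p\in I$ and $c\in K_p^\circ$. Subtracting a suitable element of $\sum_{w\in R}[w,K_w^\circ]$ from $[p,c]$ gives an element of $T$. Applying (A1) to $R\cup\{p\}$ yields

$$[p,c]=[p,t]+\sum_{w\in R}[w,t_w],\qquad t\in K_p,\quad t_w\in K_w+K_w^\circ . \tag{A4}$$

Row $p$ of this identity shows that $c=t$ outside $R\cup\{p\}$. Consequently,

$$c=\Lambda\Xi h\ \text{ outside }\mathcal N_p\cup R,\quad\text{for some }h\text{ supported on }\{m:p\in\mathcal S_m\}. \tag{A5}$$

*Step 2: The error covariances of $\theta^\circ$.* For $p\in I$ we have $\mathcal N_p^\circ\subset\mathcal N_p\cup R$. Otherwise (A5) would apply to some $c=e_q$ with $q\notin\mathcal N_p\cup R$. Statement (A2) would then give $h=0$, contradicting $c(q)=1$.

For $w\in R$, put $E_w=\mathcal N_w^\circ\setminus(\mathcal N_w\cup R)$. Suppose that $c$ is supported on at most $r$ elements of $E_w$ and that $[w,c]\in T$. Then $c\in K_w$ by (A1), and $c=0$ by (A2). Thus $\dim Q_w\ge\min(|E_w|,r)$. Since $\dim Q_w<r$, it follows that $|E_w|\le\dim Q_w$. By (A3),

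$$X_w:=\mathcal N_w\cup\mathcal N_w^\circ\cup R\quad\text{satisfies}\quad|X_w\setminus\mathcal N_w|\le r-1. \tag{A6}$$

*Step 3: Proof of (a).* Let $c_j=\Lambda^\circ\Xi^\circ e_j$. For each $p\in\mathcal S_j^\circ\cap I$, this vector lies in $K_p^\circ$, so (A5) applies. By (A2), the resulting $h$ is the same for all such $p$. Call it $h_j$, and put $h_j=0$ if there is no such $p$. Let $H=(h_{mj})$ be the $M\times M^\circ$ matrix with these columns. Then

$$c_j=\Lambda\Xi h_j\ \text{ outside }\mathcal N_p\cup R\qquad(p\in\mathcal S_j^\circ\cap I), \tag{A7}$$

$$h_{mj}\ne0\ \Longrightarrow\ \mathcal S_j^\circ\cap I\subset\mathcal S_m. \tag{A8}$$

Let $p\in I$ and $x\notin\mathcal N_p\cup R$. By Step 2, $\psi_{xp}=\psi_{xp}^\circ=0$, so

$$(\Lambda\Xi\lambda_p)(x)=\sigma_{xp}=\sum_j\lambda_{pj}^\circ c_j(x)=(\Lambda\Xi H\lambda_p^\circ)(x).$$

By (A2), $\lambda_p=H\lambda_p^\circ$. With a subscript denoting the rows in $I$, this says that $\Lambda_I=\Lambda_I^\circ H^{\mathrm T}$. Since $\Lambda_I$ has rank $M$, part (a) follows.

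*Step 4: Proof of (b).* If $M^\circ=M$, then $H$ is invertible and $\Lambda_I^\circ=\Lambda_IH^{-\mathrm T}$. Every factor of $\theta^\circ$ therefore has an indicator in $I$. On $I$ we have $c_j=\Lambda H^{-\mathrm T}\Xi^\circ e_j$. Comparing this with (A7) and using (A2) gives $\Xi^\circ=H^{\mathrm T}\Xi H$.

For $w\in R$ and $x\notin X_w$, both error covariances between $w$ and $x$ vanish. Hence

$$\lambda_x^{\mathrm T}\Xi\lambda_w=\sigma_{xw}=\lambda_x^{\circ\mathrm T}\Xi^\circ\lambda_w^\circ=\lambda_x^{\mathrm T}\Xi H\lambda_w^\circ .$$

By (A6) and (A2), $\lambda_w=H\lambda_w^\circ$. Thus $\Lambda=\Lambda^\circ H^{\mathrm T}$, and Eq. (1) gives $\Psi^\circ=\Psi$.

If $h_{mj}\neq0$, then $\Lambda H^{-\mathrm T}e_j$ vanishes outside $\mathcal S_m\cup R$ by (A8). Under Condition C, $H^{-\mathrm T}e_j$ is then a multiple of $e_m$. It follows that $H$ has exactly one nonzero entry in each row and column.

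*Step 5: Proof of (c).* No factor is minor and $|R|<r$. For every $j$ and $x$ there is therefore some $p\in\mathcal S_j^\circ\setminus(\mathcal N_x\cup R)$. Since $x\notin\mathcal N_p$, the equality in (A7) holds at every $x\in I$. That is,

$$\Lambda_I^\circ\Xi^\circ=\Lambda_I\Xi H. \tag{A9}$$

In particular, the columns of $\Lambda_I^\circ$, which are nonzero, lie in the column space of $\Lambda_I$.

We next find a factor $j$ and a nonzero $y$ with $Hy=0$, supported on at most two factors, such that every $p\in\mathcal S_j^\circ\cap I$ loads on all factors in the support of $y$. If some $h_j=0$, take $y=e_j$. Otherwise, (A8) and Condition C show that $h_{mj}\ne0$ makes column $j$ of $\Lambda_I^\circ$ proportional to column $m$ of $\Lambda_I$. For each $j$ there is exactly one such $m$. Since $M^\circ>M$, two factors $j$ and $l$ share the same $m$. They have the same indicators in $I$, and $h_j$ and $h_l$ are proportional. A combination of $e_j$ and $e_l$ then serves as $y$.

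Put $c=\Lambda^\circ\Xi^\circ y$. This vector lies in $K_p^\circ$ for every $p\in\mathcal S_j^\circ\cap I$, and it vanishes on $I$ by (A9). We claim that it also vanishes at each $w\in R$. By (A6), and because factor $j$ is not minor, there is some $p\in\mathcal S_j^\circ\setminus X_w$. Consider (A4) for this $p$ and $c$.

Row $p$ shows that $t$ vanishes outside $R\cup\{p\}$. By (A2), $t$ is supported on $\mathcal N_p$, so $t(w)=0$.

Row $w$ shows that $t_w$ vanishes outside $R\cup\{p\}$. By (A9), $t_w$ agrees outside $X_w$ with some vector $\Lambda\Xi h$. That vector vanishes outside $X_w\cup\{p\}$, so $h=0$ by (A6) and (A2). Hence $t_w(p)=0$.

Entry $(p,w)$ of (A4) now gives $c(w)=t(w)+t_w(p)=0$.

Thus $\Lambda^\circ\Xi^\circ y=0$, which is the stated linear dependence. Moreover, for each $p\in\mathcal S_j^\circ\cap I$, moving $\lambda_p^\circ$ along $y$ is a null direction of $J(\theta^\circ)$. These directions are independent of each other and of the rescalings, because every nontrivial rescaling changes the diagonal of $\Phi^\circ$. A factor that is not minor has at least $r+1$ indicators, so there are at least $r+1-|R|\ge r+1-d$ such directions. ∎

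## Appendix B: Proofs of Theorems 2 and 3 and Corollary 1

**Lemma 1.** *Let $G$ be a smooth semialgebraic map from an open semialgebraic subset of a Euclidean space to the symmetric $P\times P$ matrices. For almost every $z$, every parameter $\theta$ of every model with $\Sigma(\theta)=G(z)$ satisfies $\operatorname{range}dG(z)\subset T(\theta)$.*

*Proof.* There are countably many models, so it suffices to fix one. The set $\{(z,\theta):G(z)=\Sigma(\theta)\}$ is semialgebraic. Every semialgebraic set is a finite union of smooth submanifolds (Bochnak, Coste, & Roy, 1998, Proposition 2.9.10). By Sard's theorem, almost every $z$ is a regular value of the projection from each of these submanifolds. At any point above such a $z$, every direction $\dot z$ lifts to a tangent vector $(\dot z,\dot\theta)$. Differentiating the defining equation gives $dG(z)\dot z=J(\theta)\dot\theta$. ∎

*Proof of Theorem 2.* Apply Lemma 1 with $z=(\Lambda^*,\Psi^*)$, and discard the null set on which a free entry vanishes. Regard the truth as a solution $\theta^\circ$ with $\mathrm B=0$. Then $d=0$, and parts (a) and (b) of Theorem 1 give $M\le M^*$ and settle the case $M^*=M$.

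Suppose that $M^*>M$ and that no true factor is minor. Every true factor then has at least two indicators. Given two factors $j$ and $l$, choose distinct indicators $p$ and $q$ for them. The minor of $\Lambda^*\Xi^*$ in rows $p,q$ and columns $j,l$ is a polynomial in the free loadings. It equals $\xi^*_{jj}\xi^*_{ll}-\xi_{jl}^{*2}>0$ when $\lambda^*_{pj}=\lambda^*_{ql}=1$ and all other loadings vanish. Outside a further null set, the columns of $\Lambda^*\Xi^*$ are therefore pairwise independent. This contradicts part (c). ∎

*Proof of Theorem 3.* Lemma 1 with $z=\theta^*$ gives $T(\theta^*)\subset T(\theta^\circ)$. If $k^\circ<k+r$, then

$$d\le\operatorname{rank}J(\theta^\circ)-k\le k^\circ-k<r,$$

so Theorem 1 applies with $\theta=\theta^*$. The conclusion of part (c) would give $k^\circ>\operatorname{rank}J(\theta^\circ)+r-d\ge k+r$, which is false. Hence $M^\circ=M$, and part (b) completes the proof. ∎

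*Proof of Corollary 1.* Under Condition C, apply Theorem 3.

In the orthogonal case, let $\theta^\circ$ be another parameter with the same covariance matrix, regarded as a solution. Lemma 1 gives $k\le\operatorname{rank}J(\theta^\circ)\le k^\circ\le k$. Thus $\theta^\circ$ has the full pattern of the model, and $d=0$. Theorem 1(b) gives Eq. (2). By (A8) with $R$ empty, $h_{mj}\ne0$ implies $\mathcal S_j\subset\mathcal S_m$.

No two sets $\mathcal S_m$ coincide, since rotating the two factors would contradict local identification. Ordering the factors by $|\mathcal S_m|$ therefore makes $H$ triangular. After standardization, $H$ is also orthogonal, so it is diagonal. ∎

## Appendix C: Proofs of the Propositions

*Proof of Proposition 1.* Let $|R|\le r$, and take a parameter direction that leaves the covariance matrix outside $R$ unchanged. On the parameters of the reduced model, it must be a rescaling. Subtracting that rescaling leaves a direction involving only the parameters of $R$. This proves (A1), and the argument applies to any model.

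If Condition B fails, there is a $y\neq0$ such that $\Lambda y$ vanishes outside some $R\cup\{p\}$ with $|R|\le r$ and $p\notin R$. After deletion of $R$, the changes $\dot\Xi=yy^{\mathrm T}$ and $\dot\psi_{pp}=-(\Lambda y)(p)^2$ form a null direction. It can be a rescaling only if a column of the reduced loading matrix is zero. In that case, changing the covariance of that factor with another gives a null direction that is not a rescaling. Either way, local identification fails.

If Condition C fails, there is a $y\ne0$ with $y(m)=0$ such that $\Lambda y$ vanishes outside $\mathcal S_m\cup R$, where $|R|<r$. After deletion of $R$,

$$\dot\Lambda=\Lambda ye_m^{\mathrm T},\qquad\dot\Xi=-ye_m^{\mathrm T}\Xi-\Xi e_my^{\mathrm T}$$

is a null direction within the model. By Condition B, it is not a rescaling. ∎

*Proof of Proposition 2.* Suppose that $\min(a,g)\ge0$, and delete at most $\min(a,g)$ indicators. The remaining pattern still has $a\ge0$ and $g\ge0$.

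For each remaining $p$, apply Hall's marriage theorem to two copies of every factor. It gives disjoint sets $A_1$ and $A_2$ of $M$ other indicators whose loading matrices are nonsingular almost everywhere. As in Anderson and Rubin (1956),

$$\psi_{pp}=\sigma_{pp}-\Sigma_{pA_2}\Sigma_{A_1A_2}^{-1}\Sigma_{A_1p}.$$

Every null direction therefore has $\dot\Psi=0$. Multiplying the derivative of $\Lambda\Xi\Lambda^{\mathrm T}$ by left null vectors of $\Lambda$ shows that the columns of $\dot\Lambda$ lie in the column space of $\Lambda$.

Since $g\ge0$, Hall's theorem also shows that the rows outside $\mathcal S_m$ have rank $M-1$ almost everywhere. Each column of $\dot\Lambda$ is thus a multiple of the same column of $\Lambda$, and the null direction is a rescaling. The reduced model is locally identified, and Proposition 1 gives (a).

The lower bound in (b) follows from Theorem 3 when $g\ge1$ and from Lemma 1 when $g=0$.

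For the upper bound, let $m$ and $\mathcal J$ attain $g$. Choose $y\ne0$ supported on $\mathcal J$ such that $\Lambda y$ vanishes on $|\mathcal J|-1$ of the $|\mathcal J|+g$ indicators in $\mathcal S(\mathcal J)\setminus\mathcal S_m$. Add $t\Lambda y$ to column $m$, and replace $\eta$ by $\eta-ty\eta_m$. This preserves $\Sigma$ and creates at most $g+1$ loadings. Take $j$ with $y(j)\ne0$ and set $t=\xi_{jm}/\{y(j)\xi_{mm}\}$, which is nonzero almost everywhere. One factor covariance then vanishes. The result is a different measurement model of size at most $k+g$. ∎

*Proof of Proposition 3.* Name the indicators $x_i$ and $y_i$ for $i=1,2,3$, and let $\{i,j,l\}=\{1,2,3\}$. Put $\mathcal S_i=\{x_i,y_j,y_l\}$. The *mirror model* exchanges the letters $x$ and $y$, so its indicator sets are the complements $\mathcal S_i^c$. Both models have size 18.

Give each $x_i$ the loading 3 and each $y_i$ two loadings equal to 1. Let the factors have unit variances and correlations $1/6$, and choose the error variances so that every indicator has variance 10. The resulting matrix $\Sigma_0$ has

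$$\sigma(x_i,x_j)=\sigma(y_i,y_j)=\tfrac32,\qquad\sigma(x_i,y_i)=1,\qquad\sigma(x_i,y_j)=\tfrac72 .$$

It is invariant under the exchange, so the mirror model also reproduces it.

Let $v_i=3e_{y_i}-e_{x_j}-e_{x_l}$ and $u_i=3e_{x_i}-e_{y_j}-e_{y_l}$. Since $v_i^{\mathrm T}\Lambda=0$, a null direction satisfies $v_i^{\mathrm T}\dot\Psi v_{i'}=0$ for all $i$ and $i'$. The equations with $i\ne i'$ give $\dot\psi=0$ on the $x$ indicators, and the others then give $\dot\Psi=0$. The pure indicators force the direction to be a rescaling. By symmetry, both models are locally identified at their solutions.

The three determinants $f_i=\det\Sigma_{\mathcal S_i,\mathcal S_i^c}$ vanish on both models. At $\Sigma_0$, each submatrix has rank two, with left and right null vectors given by $u_i$ and $v_i$. The gradient of $f_i$ is thus a nonzero multiple of $\Omega_i=u_iv_i^{\mathrm T}+v_iu_i^{\mathrm T}$. Entry $(x_{i'},y_{i'})$ of $\Omega_i$ is 9 if $i'=i$ and 1 otherwise, so the gradients are independent.

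Near $\Sigma_0$, the common zero set is therefore a manifold of dimension $21-3=18$. Both models cover a neighborhood of $\Sigma_0$ in it, which proves equivalence on an open set.

Freeing one parameter preserves local identification if its derivative is not orthogonal to every $\Omega_i$. Any two indicators $p$ and $q$ are separated by some $\mathcal S_i$, and then entry $(p,q)$ of $\Omega_i$ is nonzero. This covers error covariances. For a new loading of $p\notin\mathcal S_i$ on factor $i$, the inner product with $\Omega_i$ is

$$2v_i(p)\,u_i^{\mathrm T}\Lambda\Xi e_i=\tfrac{40}{3}v_i(p)\ne0 .$$

These full-rank properties persist in a neighborhood. ∎

## Appendix D: Proofs of Theorems 4 and 5

The margin $\kappa$ ensures that all relevant ranks are preserved under limits. Hence $\mathcal A_r$ is a finite union of compact sets, one for each model.

*Proof of Theorem 4.* Write $z=(\Lambda^*,\Psi^*)$ and $G(z)=\Sigma^*$. Let $Z$ be the compact set of pairs $(z,\theta)$ with $z$ in the support of the density, $\theta\in\mathcal A_r$ and $\Delta\ge\Delta_0$.

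Consider $(z_0,\theta_0)\in Z$ with $G(z_0)=\Sigma(\theta_0)$. The Jacobian has constant rank near $\theta_0$. By the constant rank theorem, there is a smooth map $f$, defined near $\Sigma(\theta_0)$, such that $f(\Sigma(\theta))=0$ near $\theta_0$ and the derivative of $f$ at $\Sigma(\theta_0)$ has kernel $T(\theta_0)$.

The truth at $z_0$ has at most $M$ factors and a different measurement model. Parts (a) and (b) of Theorem 1 therefore give $d\ge r$, so $f\circ G$ has rank at least $r$ at $z_0$. Some $r$ of its components can be completed to a local coordinate system for $z$.

For $(z,\theta)$ near $(z_0,\theta_0)$, the inequality $\|G(z)-\Sigma(\theta)\|\le\varepsilon$ makes these $r$ coordinates $O(\varepsilon)$. It thus confines $z$ to a set of measure $O(\varepsilon^r)$.

Finitely many such neighborhoods cover the exactly fitting pairs in $Z$. On the rest of $Z$, the misfit is bounded away from zero. The bounded density gives the result for small $\varepsilon$, and enlarging $C$ gives it for all $\varepsilon$. ∎

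*Proof of Theorem 5.* We first show that, for some $C_0$,

$$\Delta(\theta,\theta^*)\le C_0\|\Sigma(\theta)-\Sigma^*\|\qquad\text{for all }\theta\in\mathcal A_1. \tag{D1}$$

Otherwise there is a sequence $\theta_n\to\theta$ in $\mathcal A_1$, within one model, with $\Delta(\theta_n,\theta^*)>n\|\Sigma(\theta_n)-\Sigma^*\|$. Since $\Delta$ is bounded on $\mathcal K$, we have $\Sigma(\theta)=\Sigma^*$. Theorem 2 gives $\Delta(\theta,\theta^*)=0$.

Rescale $\theta_n$ so that its $\Phi$ has the same diagonal as that of $\theta$. The sequence still converges to $\theta$, and $J(\theta)$ is injective on this slice. Hence $\|\theta_n-\theta\|=O(\|\Sigma(\theta_n)-\Sigma^*\|)$. This is a contradiction, because $\Delta$ is scale invariant and locally Lipschitz.

With probability tending to one, $\|S-\Sigma^*\|\le\varepsilon_N$. Part (a) then follows from (D1).

For (b), the derivative of the log-likelihood with respect to $\theta_q$ is

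$$\tfrac12\operatorname{tr}\{\Sigma^{-1}(S-\Sigma)\Sigma^{-1}\,\partial\Sigma/\partial\theta_q\},$$

which is $O(\varepsilon_N)$ uniformly over accepted estimates. By (a), a loading or error covariance with true value zero has an estimate of order $\varepsilon_N=o(\gamma)$. If it were penalized and nonzero, its penalty derivative would have magnitude at least $\gamma(1-o(1))$, contradicting stationarity. Estimates of truly nonzero loadings and error covariances are bounded away from zero. This proves (b).

The latter estimates eventually exceed $\delta\gamma$ in absolute value, so their penalty derivatives vanish. Under the assumptions of (c), $\hat\theta$ therefore solves the likelihood equations of the true pattern.

It remains to show that this root is the consistent one. If accepted estimates with the true pattern exist arbitrarily close to the truth, compactness of $\mathcal A_1$ makes the truth locally identified in that model. With the factors standardized, the log-likelihood is then strictly concave on a fixed neighborhood of the truth with probability tending to one. Its root in that neighborhood is unique, which proves (c). ∎

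## References

Anderson, T. W., & Rubin, H. (1956). Statistical inference in factor analysis. In *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability* (Vol. 5, pp. 111–150).

Asiaee, A., Pal, S., O'Quinn, J., & Long, J. P. (2026). Identifying and estimating sparsest representations of linear Gaussian causal models with hidden confounding. arXiv:2611.39959.

Bekker, P. A., & ten Berge, J. M. F. (1997). Generic global identification in factor analysis. *Linear Algebra and Its Applications*, *264*, 255–263.

Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real algebraic geometry*. Berlin: Springer.

Bollen, K. A. (1989). *Structural equations with latent variables*. New York, NY: Wiley.

Chiantini, L., & Ottaviani, G. (2012). On generic identifiability of 3-tensors of small rank. *SIAM Journal on Matrix Analysis and Applications*, *33*, 1018–1037.

Cui, C., Chen, Y., Ouyang, J., & Xu, G. (2026). Beyond vintage rotation: Bias-free sparse representation learning with oracle inference. arXiv:2602.22590.

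Hosszejni, D., & Frühwirth-Schnatter, S. (2022). Cover it up! Bipartite graphs uncover identifiability in sparse factor analysis. arXiv:2211.00671.

Huang, P.-H., Chen, H., & Weng, L.-J. (2017). A penalized likelihood method for structural equation modeling. *Psychometrika*, *82*, 329–354.

Jackson, B., Jordán, T., & Tanigawa, S. (2016). Unique low rank completability of partially filled matrices. *Journal of Combinatorial Theory, Series B*, *121*, 432–462.

MacCallum, R. C. (1986). Specification searches in covariance structure modeling. *Psychological Bulletin*, *100*, 107–120.

MacCallum, R. C., Wegener, D. T., Uchino, B. N., & Fabrigar, L. R. (1993). The problem of equivalent models in applications of covariance structure analysis. *Psychological Bulletin*, *114*, 185–199.

Ng, I., Dong, X., Dai, H., Huang, B., Spirtes, P., & Zhang, K. (2024). Score-based causal discovery of latent variable causal models. In *Proceedings of the 41st International Conference on Machine Learning*. arXiv:2605.20396.

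Reiersøl, O. (1950). On the identifiability of parameters in Thurstone's multiple factor analysis. *Psychometrika*, *15*, 121–149.

Silva, R., Scheines, R., Glymour, C., & Spirtes, P. (2006). Learning the structure of linear latent variable models. *Journal of Machine Learning Research*, *7*, 191–246.

Sturma, N., Kranzlmüller, M., Portakal, I., & Drton, M. (2025). Matching criterion for identifiability in sparse factor analysis. arXiv:2502.02986.

Tanigawa, S. (2015). Sufficient conditions for the global rigidity of graphs. *Journal of Combinatorial Theory, Series B*, *113*, 123–140.

Thurstone, L. L. (1947). *Multiple factor analysis*. Chicago: University of Chicago Press.

Wilson, E. B., & Worcester, J. (1939). The resolution of six tests into three general factors. *Proceedings of the National Academy of Sciences*, *25*, 73–77.
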